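# Self-consistent monotonicity makes manipulation NP-hard when judges may leave two alternatives unranked

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strategic voting when every judge reports a strict ranking of a subset of the alternatives, the others remaining uncompared. Suppose a judge may omit two alternatives (or more). We prove that for *every* scoring procedure satisfying the self-consistent monotonicity axiom of Chebotarev and Shamis, it is NP-hard to decide whether a single judge can make a given alternative win. No other property of the procedure is used, and the way ties are broken is immaterial. The theorem covers the Zermelo–Bradley–Terry and generalized row sum procedures, and it implies the same conclusion for least squares. The number two is exact: if each judge omits at most one alternative, a procedure satisfying the axiom can be manipulated in polynomial time.

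## 1 Introduction

When a majority decides between two alternatives, no judge gains by misreporting her opinion. With three or more possible winners, only a dictatorship retains this property [14,17]. Bartholdi, Tovey and Trick [2] therefore proposed to look for procedures under which a profitable misreport is computationally hard to find. They showed that the Borda rule offers no such protection against a single judge.

When preferences are incomplete, counting points becomes inadequate, since different alternatives meet opponents of different strength. This leads to *indirect* scoring procedures, in which the score of an alternative depends on the scores of its opponents. Chebotarev and Shamis [6,8] expressed the underlying principle by the axiom of *self-consistent monotonicity* (SCM). In the introduction to [8] they also suggested, without proof, that the complexity of indirect procedures may protect them against strategic behavior.

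The aim of this paper is to show that, in the sense of [2], this protection follows from the axiom itself. We take ballots to be strict rankings of subsets of the alternatives. If two alternatives may be omitted, then every procedure satisfying SCM is NP-hard to manipulate in favor of a given alternative, even for one unweighted judge who knows all the other ballots. Some of these procedures only solve a system of linear equations, so the axiom makes manipulation hard while allowing the winner to be computed quickly. As in [2], hardness refers to the worst case, with the number of alternatives unbounded.

Hardness for one manipulator has been proved for several particular rules: second-order Copeland [2], single transferable vote [1], ranked pairs [19], and the rules of Nanson and Baldwin [18]. Conitzer and Sandholm [9] give a general template for obtaining it by adding an elimination round to a rule. Hemaspaandra and Hemaspaandra [15] classify the positional rules for weighted coalitions. Brandt et al. [4] prove hardness for a whole interval of tournament solutions by one reduction, as we do for SCM procedures, but their result concerns winner determination. In [11], incomplete votes represent the manipulator's ignorance, whereas here they are the input of the procedure. Studies of self-consistency [7,10,13] have concentrated on representation and on compatibility with other axioms. We know of no earlier axiom that admits polynomial-time procedures and by itself implies hardness for one manipulator.

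Sections 2–4 contain the notation, an example and the axiom. Section 5 supplies two tools, and Section 6 proves the main theorem. Section 7 applies it to five known procedures. Section 8 shows that two natural strengthenings are false unless P = NP, and Section 9 indicates what remains open.

## 2 Notation

Let $J$ be a set of $n$ alternatives. A *ballot* is a linear order $\pi$ on a subset of $J$. It is *complete* if this subset is $J$. Its matrix $T(\pi)$ has entry $1$ in position $(i,j)$ if $\pi$ ranks both $i$ and $j$ and puts $i$ above $j$, and entry $0$ otherwise. Such a comparison is a *win* of $i$ and a *loss* of $j$. An omitted alternative has neither wins nor losses in that ballot.

A *profile* $\mathcal A$ is a list of ballots, one for each of $m$ judges, and $A=[a_{ij}]$ is the sum of their matrices. The profile is *positive* if $a_{ij}>0$ for all $i\ne j$. For $\nu\in\{0,1,2,\dots,\infty\}$, a *$\nu$-ballot* omits at most $\nu$ alternatives, and a *$\nu$-profile* consists of $\nu$-ballots.

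A *scoring procedure* assigns a vector $s\in\mathbb R^J$ to each profile in its domain. The alternatives with the greatest score are the *winners*. For a fixed procedure we consider the following problem.

**$\nu$-Manipulation.** *Given $J$, a $\nu$-profile $\mathcal A$ and $d\in J$, is there a $\nu$-ballot $\pi$ such that $d$ is a winner for the profile $(\mathcal A,\pi)$?*

The hardness results below also hold if $d$ is required to be the unique winner, or to be selected from the winners by any tie-breaking rule.

## 3 An Example

Let $J=\{1,2,3,4\}$. Three judges compare one pair each and report
$$2\succ1,\qquad 1\succ3,\qquad 2\succ4 .$$
A fourth judge wants 1 to win and hesitates between the ballots
$$1\succ2\succ3\succ4\qquad\text{and}\qquad 1\succ2\succ4\succ3 .$$

In either case, 1 and 2 have four wins and one loss each. The difference is that 1 beats 3 twice, while 2 beats 4 twice. The first ballot strengthens 3 and thereby favors 1. The second strengthens 4 and favors 2.

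Thus the order of two outsiders can decide the election. Our reduction combines many dependencies of this kind.

## 4 Self-Consistent Monotonicity

The axiom of [6,8] constrains each profile separately, so it can be stated through a property of score vectors.

A vector $s$ is *admissible* for a profile if the following holds for all $i,j\in J$. Suppose that, after some wins of $i$ and some losses of $j$ are discarded, the remaining comparisons of $i$ and of $j$ can be matched one-to-one so that in every matched pair

- the outcome of $i$ is at least as good as that of $j$, and
- the opponent of $i$ has a score at least as high as the opponent of $j$.

Then $s_i\ge s_j$. Moreover, $s_i>s_j$ if something was discarded or one of these inequalities is strict.

**Self-consistent monotonicity (SCM).** *The procedure assigns an admissible vector to every profile in its domain.*

Consider the example of Section 3 with the first ballot. Keeping only the win over 4 and the loss to 2 for each of the alternatives 1 and 3, we get $s_1>s_3$. Matching the losses of 3 to $1,2,1$ with the losses of 4 to $1,2,3$ then gives $s_3>s_4$. If $s_2\ge s_1$, the comparisons of 1 can be matched with those of 2 so as to yield $s_1>s_2$, a contradiction. So 1 is the unique winner under every SCM procedure. By symmetry, the second ballot makes 2 the unique winner.

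In general the axiom is far less decisive. It can allow a ranking together with its reverse [10, Example 3.2]. A reduction that serves all SCM procedures must force every comparison on which it relies.

## 5 Records and Profiles

Fix a vector $s$. A *weighting* is a pair of positive vectors $w,\ell\in\mathbb R^J$ such that $w_k$ is a strictly increasing function of $s_k$ and $\ell_k$ is a strictly decreasing function of $s_k$. One may regard $w_k$ as the reward for beating $k$ and $\ell_k$ as the penalty for losing to $k$. Put $\varphi_k=w_k+\ell_k$. For $X\subseteq J$, we write $w(X),\ell(X),\varphi(X)$ for the sums over $X$.

The *record* of $i$ in a matrix $e$ is
$$\rho_i(e)=\sum_{k\ne i}(e_{ik}w_k-e_{ki}\ell_k).$$

The first tool is a version of the usual test for stochastic dominance.

**Proposition 1.** *Let $s$ be admissible for a profile with $a_{ij}=C+e_{ij}$ for $i\neq j$, where $C\ge0$. If $\rho_i(e)>\rho_j(e)$ for every weighting, then $s_i>s_j$.*

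**Proof.** Assume $s_i\le s_j$. Then for every weighting,
$$\rho_i(A)-\rho_j(A)=\rho_i(e)-\rho_j(e)+C\,(w_j-w_i+\ell_i-\ell_j)>0 .$$

Let $\ell$ tend to $0$ and $w$ tend to the indicator of $\{k:s_k\ge t\}$. It follows that, for every $t$, alternative $i$ has at least as many wins as $j$ over opponents with scores at least $t$. Listing the wins by decreasing score of the opponent, we match every win of $j$ with a win of $i$ over an opponent whose score is no lower.

Next let $w$ tend to $0$ and $\ell$ tend to the indicator of $\{k:s_k\le t\}$. In the same way, we match every loss of $i$ with a loss of $j$ to an opponent whose score is no higher.

Discard the unmatched wins of $i$ and losses of $j$. Since $\rho_i(A)\ne\rho_j(A)$, either something is discarded or two matched opponents have different scores. Admissibility gives $s_i>s_j$, a contradiction. ∎

The second tool adapts McGarvey's cancellation of opposite rankings [16].

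**Proposition 2.** *Let $n\ge3$ and let $g$ be an integer $n\times n$ matrix. In time polynomial in $n$ and $\max|g_{ij}|$ one can construct a positive 2-profile with $a_{ij}=C+g_{ij}$ for all $i\ne j$ and some $C\ge0$.*

**Proof.** Call a matrix *realizable* if adding a nonnegative constant to its off-diagonal entries gives the matrix of a 2-profile. Sums of realizable matrices are realizable.

Let $\tau$ be a linear order on $J\setminus\{i\}$. Take the reverse of $\tau$ and, for each $k\ne i$, two opposite orders on $J\setminus\{k\}$. Together with $\tau$, these ballots make every off-diagonal entry equal to $n-2$. Hence $-T(\tau)$ is realizable.

Now let $\pi$ be a complete ballot with $i$ above $j$, and denote deletion of an alternative by a minus sign. The matrix
$$T(\pi)-T(\pi-i)-T(\pi-j)+T(\pi-i-j)$$
is realizable with $O(n)$ judges. It has $1$ in position $(i,j)$ and zeros elsewhere. It remains to add a nonnegative constant that makes the off-diagonal entries of $g$ positive, and to write the result as a sum of such matrices. ∎

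## 6 A General Hardness Theorem

**Theorem 1.** *There is a polynomial-time algorithm that transforms a 3-CNF formula $\Phi$ into a set $J$, a positive 2-profile $\mathcal A$ and an alternative $d\in J$ with the following properties.*

(i) *If $\Phi$ is satisfiable, then there is a complete ballot $\pi$ such that $d$ is the unique winner under every vector admissible for $(\mathcal A,\pi)$.*

(ii) *If, for some ballot $\pi$ (complete or not), $d$ is a winner under some vector admissible for $(\mathcal A,\pi)$, then $\Phi$ is satisfiable.*

Since satisfiability of 3-CNF formulas is NP-complete [12], we obtain the result announced in the introduction.

**Corollary 1.** *Let $2\le\nu\le\infty$. If a scoring procedure is defined and satisfies SCM on the positive $\nu$-profiles, then its $\nu$-Manipulation problem is NP-hard.*

The proof of Theorem 1 occupies Subsections 6.1–6.6. Throughout, $\pi$ is the manipulator's ballot and $s$ is any vector admissible for $(\mathcal A,\pi)$. **An inequality involving weights is understood to hold for every weighting of $s$.**

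### 6.1 Grades

Each alternative $i$ receives an integer *grade* $c_i$. There are three kinds of alternatives:

- *finalists*, of grade 6, namely $d$, two *sentinels* $\sigma_0,\sigma_1$, and a number of *rivals*;
- six *anchors* $z_{\pm1},z_{\pm3},z_{\pm5}$, whose grades equal their subscripts;
- *ordinary* alternatives, of grades $0,\pm2,\pm4$.

We shall specify an integer matrix $b$, whose unmentioned entries are zero, and a complete *reference order* $\pi_0$. From the bottom to the top, $\pi_0$ has the form
$$\sigma_0,\ \text{rivals},\ \sigma_1,\ \text{all nonfinalists},\ d .$$

Put $M=1+\max|b_{ij}|$ and $H=2M+1$. The profile $\mathcal A$ is obtained from Proposition 2 so that
$$a_{ij}=C+H(c_i-c_j)+b_{ij}-T(\pi_0)_{ij}.$$

Let $r_i=\rho_i\bigl(b+T(\pi)-T(\pi_0)\bigr)$. When Proposition 1 is applied to $(\mathcal A,\pi)$, the difference between the records of $i$ and $j$ is
$$H(c_i-c_j)\varphi(J)+r_i-r_j .$$
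As $|r_i|\le M\varphi(J)$ for all $i$, we conclude that
$$c_i>c_j\ \Longrightarrow\ s_i>s_j,\quad w_i>w_j,\quad \ell_i<\ell_j; \tag{1}$$
$$c_i=c_j\ \text{ and }\ r_i>r_j\ \Longrightarrow\ s_i>s_j. \tag{2}$$

We say that $i$ *overtakes* $k$ if $i$ is below $k$ in $\pi_0$ and above $k$ in $\pi$. If $\pi$ is complete, then
$$r_i=\rho_i(b)+\sum_{k:\ i\text{ overtakes }k}\varphi_k-\sum_{k:\ k\text{ overtakes }i}\varphi_k. \tag{3}$$

### 6.2 Demands

Certain ordered pairs $(i,j)$ of ordinary alternatives will be declared *demands*. A demand is *met* if $s_i\ge s_j$, and *strictly met* if $s_i>s_j$.

For each demand $(i,j)$ there is one rival $q$, and we put $b_{qj}=1$ and $b_{qi}=-1$. For each sentinel $\sigma$ we put $b_{\sigma z_{-5}}=-1$. No other nonzero entry of $b$ involves a finalist. Thus
$$\rho_d(b)=0,\qquad \rho_\sigma(b)=-w_{z_{-5}},\qquad \rho_q(b)=w_j-w_i. \tag{4}$$

A rival is separated from $d$ only by the strength of a beaten opponent. This idea also underlies the hardness of the second-order Copeland rule [2].

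Call $\pi$ *regular* if it is complete and no finalist overtakes or is overtaken.

**Lemma 1.** *If $d$ is a winner, then $\pi$ is regular and all demands are met. Conversely, if $\pi$ is regular and all demands are strictly met, then $d$ is the unique winner.*

**Proof.** Let $d$ be a winner. By (2), no finalist $x$ satisfies $r_x>r_d$. Since $d$ is at the top of $\pi_0$, we have $r_d\le0$. By (1), $w_{z_{-5}}$ is the smallest component of $w$.

Suppose $\pi$ omits an alternative. In comparison with $\pi_0$, the alternative $d$ lacks at least one win, gains no win and sheds no loss. Hence $r_d\le-w_{z_{-5}}$. The bottom alternative $\sigma_0$ sheds at least one loss, gains no loss and lacks no win. Hence $r_{\sigma_0}>-w_{z_{-5}}\ge r_d$, which is impossible. So $\pi$ is complete, and (3) applies.

Suppose an overtaking occurs within the set of sentinels and rivals. Let $x$ be the $\pi_0$-lowest alternative involved in such an overtaking. Then nobody overtakes $x$, and $x$ overtakes a finalist $k$. By (1) and (4), $\rho_x(b)>-w_k$. Hence $r_x>0\ge r_d$, which is impossible. So the sentinels and rivals keep their mutual order. In particular, nobody overtakes $\sigma_1$.

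If $\sigma_1$ overtakes some $k$, or some $k$ overtakes $d$, then
$$r_{\sigma_1}-r_d\ge\varphi_k-w_{z_{-5}}>0,$$
which is again impossible. Therefore $\pi$ is regular.

For a regular ballot, $r_x=\rho_x(b)$ for all finalists $x$. If a demand $(i,j)$ is not met, its rival has $r_q=w_j-w_i>0=r_d$. This proves the first assertion. If all demands are strictly met, every finalist $x\ne d$ has $r_x<0=r_d$. The second assertion now follows from (1) and (2). ∎

### 6.3 Crowds

A demand also perturbs the records of its two alternatives. To make this effect negligible, we move ordinary alternatives in large groups held together by few demands per member.

We may assume that $\Phi$ has $v$ variables and $\kappa\ge1$ clauses, each with three occurrences of literals. Put $N=6v+7\kappa$. Let $K$ be the least power of two such that
$$K\ge8\Delta(2\log_2K+7),\qquad\text{where }\Delta=N+\log_2K+4 .$$
Then $K=O(N\log N)$, and $K$ is divisible by 4. Introduce the abbreviations
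$$\lambda=\ell_{z_5},\qquad u=\tfrac14K\lambda,\qquad \psi_1=w_{z_1}+\ell_{z_{-1}},\qquad \psi_3=w_{z_3}+\ell_{z_{-3}} .$$

The ordinary alternatives are partitioned into *crowds*. A crowd consists of $2^p$ alternatives of the same grade, where $K\le2^p\le8K$, and it is an interval of $\pi_0$. Its members are indexed by the subsets of $\{1,\dots,p\}$. We denote the index of $i$ by $I(i)$. By (1),
$$\varphi(X)\ge\ell(X)\ge K\lambda=4u\qquad\text{for every crowd }X. \tag{5}$$

There are two sorts of demands.

- Within each crowd, $(i,j)$ is a demand whenever $I(j)$ is obtained from $I(i)$ by deleting one element.
- For certain pairs of crowds $X,Y$ of the same grade we impose a *link* $X\to Y$. This is the single demand $(i,j)$ in which $i\in X$ has the empty index and $j\in Y$ has the full index.

By transitivity,
$$\text{if all demands are met and }X\to Y,\text{ then }s_i\ge s_j\text{ for all }i\in X,\ j\in Y. \tag{6}$$
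Each crowd will take part in at most $N+1$ links. Hence each alternative takes part in at most $\Delta$ demands.

Every crowd $X$ has an *offset* $o(X)$, a formal integer combination of $\psi_1,\psi_3$ and $\lambda$. We add $o(X)+2\Delta|I(i)|\lambda$ to the record $\rho_i(b)$ of each $i\in X$. This is done through the anchors: increasing $b_{iz}$ by $\alpha$ adds $\alpha w_z$, and decreasing $b_{zi}$ by $\alpha$ adds $\alpha\ell_z$. Apart from $i$, only the anchors are affected.

For a complete ballot and $i\in X$, put
$$h_i=o(X)+\sum_{k:\ i\text{ overtakes }k}\varphi_k-\sum_{k:\ k\text{ overtakes }i}\varphi_k .$$

**Lemma 2.** *Let $\pi$ be complete.*

(a) *If ordinary alternatives $i,j$ have the same grade and $h_i\ge h_j+u$, then $s_i>s_j$.*

(b) *If a crowd is an interval of $\pi$ and keeps its reference order, then $h$ is constant on it, and all demands within it are strictly met.*

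**Proof.** By (3),
$$r_i=h_i+2\Delta|I(i)|\lambda+\delta_i ,$$
where $\delta_i$ is a sum of at most $\Delta$ terms $\pm\ell_q$ with rivals $q$. Since $\ell_q<\lambda$, we have $|\delta_i|<\Delta\lambda$. Therefore
$$|r_i-h_i|<\Delta(2\log_2K+7)\lambda\le u/2 ,$$
and (a) follows from (2).

In case (b), all members of the crowd overtake the same alternatives and are overtaken by the same alternatives, so $h$ is constant on the crowd. For a demand $(i,j)$ within it, $r_i-r_j=2\Delta\lambda+\delta_i-\delta_j>0$, and (2) applies. ∎

### 6.4 Blocks and Guards

There is one *block* for each variable and one for each clause of $\Phi$. A block consists of the crowds in Table 1, all with offset zero. A variable block has two *tokens*, labelled by the two literals of the variable. A clause block has three tokens, labelled by the literals of the clause. Each crowd of a block is assigned a *limit* $\theta$.

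**Table 1.** The crowds of a block.

| Crowds | Size of each | Grades | Limit $\theta$ |
|---|---|---|---|
| $E^-,\ E^+$ | $8K$ | $-4,\ 4$ | $2K\psi_1+u$ |
| tokens | $K$ | $0$ | $6K\psi_3+u$ |
| $P^-,\ P^+$ | $2K$ | $-2,\ 2$ | $-u$ |

Write $E=E^-\cup E^+$ and $P=P^-\cup P^+$. By (1),
$$\varphi_k\le\psi_1\ \text{ if }c_k=0,\qquad \varphi_k\le\psi_3\ \text{ if }|c_k|\le2. \tag{7}$$
Furthermore, $\varphi(P)\ge w(P^+)+\ell(P^-)+\ell(P^+)$, and likewise for $E$. So (1) and (5) give, for every block,
$$\varphi(P)\ge2K\psi_1+2u,\qquad \varphi(E)\ge6K\psi_3+2u. \tag{8}$$

We impose a *conflict link* $X\to Y$ whenever $X$ is a clause token, $Y$ is a variable token, and their labels are opposite literals.

The blocks contain $N$ crowds in all. Denote them by $D_1,\dots,D_N$ and their limits by $\theta_1,\dots,\theta_N$. For each $t$ we add two *guards* $L_t$ and $U_t$. These are crowds of size $K$ with the grade of $D_t$. We impose the link $U_t\to L_t$ and proceed as follows.

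- If $D_t$ lies in a variable block, put $o(U_t)=\theta_t$ and $o(L_t)=\theta_t-u$, and impose $U_t\to D_t$.
- If $D_t$ lies in a clause block, put $o(L_t)=-\theta_t$ and $o(U_t)=-\theta_t+u$, and impose $D_t\to L_t$.

From the bottom to the top, the nonfinalists appear in $\pi_0$ in the order
$$L_1,\dots,L_N,\quad\text{variable blocks},\quad\text{anchors},\quad\text{clause blocks},\quad U_N,\dots,U_1 .$$
Each block is an interval. Read upwards, a variable block consists of $E$, its tokens, and $P$. A clause block has the same form when read downwards. All remaining choices of order are arbitrary.

This completes the construction. The number of alternatives and the entries of $b$ are polynomially bounded in $N$, so $\mathcal A$ is constructed in polynomial time.

The two halves of the construction are mirror images. Any argument below about variable blocks applies to clause blocks after we interchange "high" with "low", "overtakes" with "is overtaken by", and $L_t$ with $U_t$, and change the sign of $h$.

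### 6.5 From a Satisfying Assignment to a Ballot

Given a satisfying assignment, choose in every block one token whose literal is true. Rearrange each variable block so that, read upwards, it becomes
$$\text{unchosen tokens},\quad E,\quad P,\quad\text{chosen token}.$$
Rearrange each clause block in the same way, read downwards. Within each of these four parts, and everywhere else, keep the reference order. The resulting ballot $\pi$ is regular.

By Lemma 2(b), the demands within crowds are strictly met, and $h$ has a common value $h(X)$ on each crowd $X$. By Lemmas 1 and 2(a), it remains to show that $h(X)\ge h(Y)+u$ for every link $X\to Y$.

Consider a variable block. The following estimates use (5), (7) and the fact that a block has at most three tokens.

- The crowds $E^\pm$ overtake only unchosen tokens, so $h(E^\pm)\le2K\psi_1$.
- The crowds $P^\pm$ overtake nobody and are overtaken by the chosen token, so $h(P^\pm)\le-4u$.
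- The chosen token overtakes only members of $P$ and of other tokens, at most $6K$ alternatives in all. Its value is at most $6K\psi_3$.
- An unchosen token overtakes nobody and is overtaken by $E$. Its value is at most $-\varphi(E)$.

Thus $h(D_t)\le\theta_t-u$ in variable blocks. The mirror estimates give $h(D_t)\ge-\theta_t+u$ in clause blocks. The guards take part in no overtaking, so their values equal their offsets. This settles all links involving guards.

Let $X\to Y$ be a conflict link. We have $h(X)\ge-6K\psi_3$ and $h(Y)\le6K\psi_3$. The two labels are opposite, so at least one of the tokens is unchosen. Hence $h(X)\ge\varphi(E)$ or $h(Y)\le-\varphi(E)$, where $E$ belongs to the block of that token. By (8), $h(X)-h(Y)\ge2u$.

This proves (i).

### 6.6 From a Ballot to a Satisfying Assignment

Let $d$ be a winner. By Lemma 1, $\pi$ is regular and all demands are met, so (6) applies.

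Consider any set of nonfinalists that forms an interval of $\pi_0$ starting just above $\sigma_1$. Its $\pi$-highest member is overtaken by nobody. It also overtakes all members of the set that are above it in $\pi_0$. We use this observation twice.

**Lemma 3.** *The following statements and their mirror images hold for every $t$.*

(a) *Some member of $L_t$ is overtaken by nobody.*

(b) *A member of $L_t$ that is overtaken by nobody does not overtake a whole crowd.*

(c) *If $D_t$ lies in a variable block, then no $i\in D_t$ satisfies $h_i\ge\theta_t+u$.*

**Proof.** We prove (a), (b) and their mirror images by simultaneous induction on $t$.

Let $i$ be the $\pi$-highest member of $L_1\cup\dots\cup L_t$. Nobody overtakes it. If $i\in L_{t'}$ with $t'<t$, then $i$ overtakes all of $L_t$, contrary to (b) for $t'$. Hence $i\in L_t$, which proves (a). The mirror argument provides a member $k\in U_t$ that overtakes nobody. For this member,
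$$h_k\le o(U_t)=o(L_t)+u .$$

If some $i\in L_t$ violated (b), then (5) would give $h_i\ge o(L_t)+4u\ge h_k+u$. By Lemma 2(a), $s_i>s_k$, contrary to (6) for the link $U_t\to L_t$. The mirror image of (b) follows from (a) in the same way. This completes the induction.

In (c), the same $k$ has $h_k\le\theta_t$. So $h_i\ge\theta_t+u$ would give $s_i>s_k$, contrary to (6) for the link $U_t\to D_t$. The mirror argument is identical. ∎

Fix a variable block $V$. Let $i$ be the $\pi$-highest alternative in the union of $L_1,\dots,L_N$, the block $V$, and the variable blocks below $V$ in $\pi_0$. Nobody overtakes $i$. We exclude four possibilities.

1. If $i$ belongs to a guard, it overtakes all of $V$, contrary to Lemma 3(b).
2. If $i$ belongs to a crowd $P^\pm$, then $h_i\ge0=\theta+u$, contrary to Lemma 3(c).
3. If $i$ belongs to a crowd $E^\pm$, it overtakes the set $P$ of its own block. By (8), $h_i\ge2K\psi_1+2u=\theta+u$, contrary to Lemma 3(c).
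4. If $i$ belongs to a token of a block below $V$, it overtakes the set $E$ of $V$. By (8), $h_i\ge6K\psi_3+2u=\theta+u$, contrary to Lemma 3(c).

Therefore $i$ belongs to a token of $V$. It overtakes the set $P$ of $V$, so $h_i\ge u$. Call this token *selected*, and declare its literal true. Doing this for every variable block defines a truth assignment.

By the mirror argument, the $\pi$-lowest member $j$ of every clause block belongs to a token $X$ and satisfies $h_j\le-u$. Suppose the literal of $X$ is false. Then there is a conflict link $X\to Y$ to a selected token $Y$, and $Y$ contains an alternative $i$ with $h_i\ge u$. Lemma 2(a) gives $s_i>s_j$, contrary to (6).

So every clause contains a true literal. This proves (ii) and completes the proof of Theorem 1. ∎

Informally, the rivals oblige the manipulator to respect a system of inequalities among outsiders. The limit of $P$ obliges her to move a member of some token to the end of each block, while the conflict links forbid inconsistent choices. The sets $E$ contain both very strong and very weak alternatives. For this reason the slack of an unchosen token is sufficient however the procedure values wins and losses.

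Note that $\pi_0$ puts $d$ first but does not make it a winner, since the top of each variable block then lies in $P$. A judge whose sincere ranking is $\pi_0$ must therefore misreport it to elect her favorite.

## 7 Five Procedures That Are Hard to Manipulate

Let $R_i=\sum_j(a_{ij}-a_{ji})$ be the *row sum* of $i$. Let $\Lambda$ be the Laplacian matrix of the comparisons, so that
$$(\Lambda s)_i=\sum_j(a_{ij}+a_{ji})(s_i-s_j).$$

The *generalized row sum procedure* [5] solves
$$(\Lambda+\varepsilon^{-1}I)\,s=(mn+\varepsilon^{-1})R .$$
It satisfies SCM on all profiles when $0<\varepsilon\le1/(m(n-2))$; see [6] and [8, Section 8.2]. For definiteness we take $\varepsilon=1/(2mn)$.

The *least-squares procedure* solves $\Lambda s=R$ with $\sum_is_i=0$, provided the graph of comparisons is connected. It breaks SCM [8, Section 8.1].

The procedures of Zermelo–Bradley–Terry [3,20], Daniels–Ginovker and Cowden satisfy SCM on indivisible profiles, that is, those whose digraph of wins is strongly connected [8, Section 10]. All positive profiles are indivisible.

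**Proposition 3.** *For $2\le\nu\le\infty$, the problem $\nu$-Manipulation is NP-hard for the Zermelo–Bradley–Terry, Daniels–Ginovker and Cowden procedures. It is NP-complete for the generalized row sum and least-squares procedures.*

**Proof.** Corollary 1 gives hardness in all cases except least squares. The two linear procedures can be evaluated exactly in polynomial time, which gives membership in NP.

For least squares, take the profile $\mathcal A$ of Theorem 1, and let $m$ be the number of judges in $(\mathcal A,\pi)$. Add $m$ pairs of opposite complete ballots to $\mathcal A$. Whatever $\pi$ is, this leaves $R$ unchanged and adds $2m$ comparisons to every pair. The least-squares scores of the enlarged profile therefore satisfy
$$(\Lambda+2mnI)\,s=R ,$$
where $\Lambda$ and $R$ refer to $(\mathcal A,\pi)$. They are a positive multiple of the generalized row sums of $(\mathcal A,\pi)$, and hence are admissible for that profile. Theorem 1 applies. ∎

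## 8 Two Limits of the General Theorem

We first show that two omissions are needed in Corollary 1, unless P = NP.

**Theorem 2.** *For $\nu\le1$, the row sum procedure $s=R$ satisfies SCM on all $\nu$-profiles, and its $\nu$-Manipulation problem is solvable in polynomial time.*

**Proof.** Suppose the comparisons of $i$ and $j$ are matched as in Section 4. Then $R_i\ge R_j$, and the inequality is strict if something is discarded or two matched outcomes differ.

In the remaining case, $R_i=R_j$, and $i$ and $j$ have equally many comparisons. We must show that all matched opponents have equal scores.

Let $\mu_k$ be the number of judges who omit $k$. Since nobody omits two alternatives, $i$ and $k$ are compared $m-\mu_i-\mu_k$ times. The total number of comparisons of $i$ is thus
$$(n-1)m-(n-2)\mu_i-\sum_k\mu_k .$$
If $n\ge3$, it follows that $\mu_i=\mu_j$. So $i$ and $j$ meet every third alternative equally often, which is also trivially true for $n=2$. As $R_i=R_j$, the total scores of their opponents, counted with multiplicity, coincide. None of the inequalities between matched opponents can then be strict. This proves SCM.

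To manipulate, try each of the at most $n+1$ possible sets of ranked alternatives. Put $d$ first if it is ranked. Fill the other places, from the top down, in increasing order of the row sums in $\mathcal A$. Moving $d$ to the top raises no other score. Giving the lower of two places to the alternative with the larger initial row sum does not increase the maximum of the two resulting scores. Hence this ballot is optimal for the chosen set. ∎

The manipulator's goal also matters. SCM does not make it hard to *prevent* an alternative from winning.

**Proposition 4.** *Fix a finite $\nu$. For the generalized row sum procedure, one can decide in polynomial time whether some $\nu$-ballot prevents $d$ from being a winner.*

**Proof.** Fix an alternative $j\ne d$ and the set to be ranked. There are polynomially many such choices. The matrix $\Lambda$ does not depend on the order of the ranked alternatives, and $R$ is an affine function of their positions. Hence $s_j-s_d$ is an affine function of the positions, with rational coefficients computable in polynomial time. It is maximized by sorting the alternatives according to these coefficients. It remains to check whether one of the maxima is positive. ∎

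## 9 Concluding Remarks

### 9.1 Other Ballots

The model of [8] also allows equivalences and intransitive reports. Our construction does not need them, so Corollary 1 applies to every SCM procedure of that model as long as the manipulator submits a strict ranking of a subset. We have not proved hardness when she may submit a weak order or an arbitrary binary relation. The proofs of Lemmas 1 and 3 use the linearity of her ballot, and these cases remain open.

### 9.2 The Scope of the Protection

Theorem 1 concerns the worst case and says nothing about profiles that arise in practice. In this sense, however, the picture for strict rankings of subsets is complete. Unless P = NP, self-consistent monotonicity is compatible with polynomial-time $\nu$-Manipulation if and only if $\nu\le1$. From two omissions on, the difficulty of manipulation suggested by Chebotarev and Shamis is shared by every procedure that satisfies their axiom, however simple its arithmetic.
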